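\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}

\begin{document}

\title{How Far Uniform Continuity Can Be Relaxed\\ in DC Programming under $R$-Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f=g-h$ be a DC function that is bounded below, and let $(\partial g-\nabla h)^{-1}$ be $R$-continuous at zero. Le proved that the forward-backward iterates, bounded or not, approach the critical set when $\nabla h$ is uniformly continuous. We assume instead that $\nabla h$ is $O(L(R))$-Lipschitz on the ball of radius $R$, with $L\ge1$ non-decreasing. The distance to the critical set tends to zero for all such problems if and only if $L$ is bounded. It does so along a subsequence if and only if $\int^\infty L(R)^{-1/2}dR=\infty$. One explicit analytic objective on $\R^3$ gives a counterexample for every $L$ with finite integral. Polynomials are an exception: if $h$ is a convex polynomial of degree $m\ge2$, the best of the first $k$ residuals is $O(k^{-1/m})$, and this order is optimal in the worst case.
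\end{abstract}

\section{Introduction}

We are concerned with finding a point of the critical set
\[
S:=\{x\in H:\ 0\in\partial g(x)-\nabla h(x)\}
\]
of a DC function $f=g-h$. Throughout, $H$ is a real Hilbert space, $g:H\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, $h:H\to\R$ is convex and differentiable, and $f$ is bounded below. A standard method is the forward-backward algorithm
\begin{equation}\label{fb}
x_0\in{\rm dom}\,g,\qquad x_{k}=(Id+\gamma\partial g)^{-1}\big(x_{k-1}+\gamma\nabla h(x_{k-1})\big),\quad k\ge1,
\end{equation}
with a fixed $\gamma>0$. It is the DC algorithm (DCA) \cite{PL} for the pair $g+\frac1{2\gamma}\|\cdot\|^2$, $h+\frac1{2\gamma}\|\cdot\|^2$.

Convergence theorems for DCA usually assume that the iterates are bounded or have a cluster point (see, e.g., \cite{AN,LHP,Niu}). The tight rate $k^{-1/2}$ for the residual, and the linear rate under the Polyak--\L ojasiewicz inequality, are known when a component has a globally Lipschitz gradient \cite{AKZ,GT,RPG}. Le \cite[Theorem 3]{Le} needs neither assumption. He shows that $d(x_k,S)\to0$ if $(\partial g-\nabla h)^{-1}$ is $R$-continuous at zero and $\nabla h$ is uniformly continuous. Le, Mordukhovich and Th\'era \cite[Theorem 8]{LMT} reach the same conclusion for descent methods whose residuals are at most a fixed multiple of the steps. For (\ref{fb}), this is what a globally Lipschitz $\nabla h$ provides.

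Uniform continuity of $\nabla h$ excludes every polynomial of degree greater than two, so one would like to weaken it. We determine how far this is possible in terms of the Lipschitz constant $O(L(R))$ of $\nabla h$ on the ball of radius $R$. Under $R$-continuity there are three regimes.
\begin{center}
\begin{tabular}{l|l}
growth of $L$ & behaviour of $d(x_k,S)$\\ \hline
bounded & always tends to $0$ \cite{Le}\\
unbounded, $\int^\infty L^{-1/2}=\infty$ & the $\liminf$ is always $0$, the $\limsup$ can be positive\\
$\int^\infty L^{-1/2}<\infty$ & can stay above a positive constant
\end{tabular}
\end{center}
In all our examples $\nabla f$ is globally Lipschitz and $(\nabla f)^{-1}$ is $R$-Lipschitz at zero, so the failure is caused by the decomposition. In the last regime the objective is always
\begin{equation}\label{helix}
f_*(u,v,w):=\sqrt{1+(u-\cos w)^2+(v-\sin w)^2}.
\end{equation}
All its critical points are global minimizers. With any decomposition of $f_*$ in the first two regimes, (\ref{fb}) converges linearly from every starting point. For each $L$ in the third, we construct a $C^\infty$ decomposition and a run that spirals to infinity without approaching the minimum value.

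Polynomials of degree $m\ge6$ have the growth of the third regime. We show that they nevertheless behave as in the second, with the optimal worst-case rate $k^{-1/m}$. This does not extend to semialgebraic $h$. For Bregman gradient methods with radial kernels such as $\|x\|^2+\|x\|^m$, a loss of this kind in the exponent was found by Zhang \cite{Zhang}. That analysis uses a bound on the local condition number of the kernel, which a general convex polynomial does not have.

Prescribing the iterates and then interpolating is a familiar way to obtain lower bounds \cite{CGT,GT,THG}, and Bolte and Pauwels \cite{BP} designed a kernel for which mirror descent does not converge. The ingredient we add for (\ref{helix}) is geometric. The iterates follow a helix whose osculating planes are tangent to a level surface of $f_*$. Each of these planes separates the past of the helix from its future, and this lets a convex function produce the motion.

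Section 2 contains the definitions and the interpolation tools. The three regimes are established in Section 3. Section 4 treats polynomial components and Polyak--\L ojasiewicz objectives, and Section 5 concludes.

\section{Notations and preliminaries}

We write $\ball$ for the closed unit ball, $d(x,S)$ for the distance from $x$ to $S$, and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive constants that do not depend on the iteration index and may change from line to line. The parameter $\gamma>0$ is arbitrary, and $K:=1+1/\gamma$.

\begin{definition}[\cite{Le}]
A mapping $\mathcal A:H\rightrightarrows H$ with $\mathcal A(0)\neq\emptyset$ is \emph{$R$-continuous} at zero if
\[
\mathcal A(y)\subset\mathcal A(0)+\rho(\|y\|)\ball\qquad(\|y\|\le\sigma)
\]
for some $\sigma>0$ and some non-decreasing $\rho$ with $\rho(0^+)=\rho(0)=0$. It is \emph{$R$-Lipschitz} at zero if $\rho$ can be taken linear.
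\end{definition}

\begin{definition}
Let $L:[0,\infty)\to[1,\infty)$ be non-decreasing. We say that $h$ has \emph{curvature growth $L$} if, for some $C$ and all $R>0$, the gradient $\nabla h$ is $CL(R)$-Lipschitz on $R\ball$.
\end{definition}

The letter $L$ always denotes such a function. Let $\phi:=h+\frac1{2\gamma}\|\cdot\|^2$ and $D(x',x):=\phi(x')-\phi(x)-\langle\nabla\phi(x),x'-x\rangle$. To any sequence $(x_k)$ we associate the \emph{residuals}
\[
r_k:=\nabla\phi(x_{k-1})-\nabla\phi(x_k),\qquad k\ge1.
\]
Then (\ref{fb}) is equivalent to
\begin{equation}\label{res}
r_k\in\partial g(x_k)-\nabla h(x_k),\qquad k\ge1.
\end{equation}
Hence, if $(\partial g-\nabla h)^{-1}$ is $R$-continuous at zero, the iterates satisfy
\begin{equation}\label{dist}
d(x_k,S)\le\rho(\|r_k\|)\quad\text{whenever }\|r_k\|\le\sigma.
\end{equation}
We begin with two standard estimates.

\begin{lemma}\label{basic}
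Let $(x_k)$ satisfy (\ref{fb}) and put $\delta_k:=f(x_{k-1})-f(x_k)$. Then $\sum_k\delta_k<\infty$, $\|x_k-x_{k-1}\|^2\le2\gamma\delta_k$, and
\begin{equation}\label{key}
\langle r_k,z\rangle\le\delta_k+D(x_k+z,x_k)\qquad(z\in H).
\end{equation}
\end{lemma}
\begin{proof}
The vector $\nabla\phi(x_{k-1})$ is a subgradient at $x_k$ of the convex function $f+\phi$. The subgradient inequality at $x_{k-1}$ gives $\delta_k\ge D(x_k,x_{k-1})\ge\frac1{2\gamma}\|x_k-x_{k-1}\|^2$. The series converges because $f$ is bounded below. Finally,
\[
0\le D(x_k+z,x_{k-1})=D(x_k+z,x_k)+D(x_k,x_{k-1})-\langle r_k,z\rangle.\qedhere
\]
\end{proof}

The next lemma is used to construct $h$ when $f$ is given. It is a form of smooth convex interpolation \cite{ALM,THG}.

\begin{lemma}\label{ridge}
Let $\mu>0$, and let $\lambda_1,\dots,\lambda_N$ be affine functions on $\R^n$ with gradients $q_1,\dots,q_N\in\ball$. There is a convex $C^\infty$ function $\psi$ with $\frac1\mu$-Lipschitz gradient such that $\nabla\psi(x)=\sum_{k\le i}q_k$ whenever $0\le i\le N$ and
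\begin{equation}\label{margin}
\lambda_k(x)\ge\mu\big(2(i-k)+1\big)\ \text{ for }k\le i,\qquad
\lambda_k(x)\le-\mu\big(2(k-i)-1\big)\ \text{ for }k>i.
\end{equation}
\end{lemma}
\begin{proof}
For $0\le l\le N$ put $A_l:=\sum_{k\le l}\lambda_k$ and $Y_l:=\nabla A_l$. Let $Q:=\max_l(A_l+\frac\mu2\|Y_l\|^2)$. Its Moreau envelope $Q_\mu(x):=\min_z\{Q(z)+\frac1{2\mu}\|x-z\|^2\}$ is convex with $\frac1\mu$-Lipschitz gradient.

Suppose that (\ref{margin}) holds. Summing gives $A_i(x)-A_l(x)\ge\mu(i-l)^2$ for all $l$. Since $\|Y_i-Y_l\|\le|i-l|$, every $x'\in x+\frac\mu2\ball$ satisfies
\[
A_i(x')-A_l(x')\ge\tfrac\mu2(i-l)^2\ge\tfrac\mu2\|Y_i-Y_l\|^2\qquad(0\le l\le N).
\]
Expanding the square shows that the index $i$ attains the maximum defining $Q(x'-\mu Y_i)$. Thus $Y_i\in\partial Q(x'-\mu Y_i)$, which means $\nabla Q_\mu(x')=Y_i$. Take for $\psi$ the convolution of $Q_\mu$ with a smooth probability density supported in $\frac\mu2\ball$.
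\end{proof}

To construct $f$ when $h$ is given, we use the Whitney--Glaeser theorem \cite{Glaeser,Whitney} (see also \cite{ALM}).

\begin{proposition}\label{whitney}
Let $E\subset\R^n$, $a:E\to\R$ and $b:E\to\R^n$ satisfy, for all $x,x'\in E$,
\[
|a(x')-a(x)-\langle b(x),x'-x\rangle|\le M\|x'-x\|^2,\qquad\|b(x')-b(x)\|\le M\|x'-x\|.
\]
Then there is $F:\R^n\to\R$ with $C_nM$-Lipschitz gradient such that $F=a$ and $\nabla F=b$ on $E$. The constant $C_n\ge1$ depends only on $n$.
\end{proposition}

\begin{proposition}\label{real}
For each $n\ge2$ there are $\kappa\in(0,1]$ and $C_0>0$ with the following property. Let $h:\R^n\to\R$ be differentiable with $h-\frac12\|\cdot\|^2$ convex. Let $(x_k)_{k\ge0}$ be distinct points whose coordinates are all non-decreasing in $k$, and suppose that
\begin{gather}
\|r_{k+1}-r_k\|\le\kappa\|x_{k+1}-x_k\|\qquad(k\ge1),\label{c1}\\
B:=\sup_k\|r_k\|^2+\sum_{k\ge1}|\langle r_k,x_k-x_{k-1}\rangle|<\infty.\label{c2}
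\end{gather}
Then there is $f:\R^n\to\R$ with $|f|\le C_0B$, with $1$-Lipschitz gradient and with $\nabla f(x_k)=r_k$ for $k\ge1$, whose critical set $S$ is nonempty and satisfies
\begin{equation}\label{eb}
\kappa\,d(x,S)\le\|\nabla f(x)\|\le d(x,S)\qquad(x\in\R^n).
\end{equation}
Consequently $g:=f+h$ is convex, $(x_k)$ satisfies (\ref{fb}), and $d(x_k,S)\ge\|r_k\|$.
\end{proposition}
\begin{proof}
\emph{Step 1: interpolation.} On $E_1:=\{x_k:k\ge1\}$ put $a(x_k):=\sum_{l\le k}\langle r_l,x_l-x_{l-1}\rangle$ and $b(x_k):=r_k$. Since the coordinates are monotone, the polygon joining $x_i$ to $x_j$ has length at most $\|x_j-x_i\|_1\le\sqrt n\|x_j-x_i\|$. By (\ref{c1}), $\|r_l-r_i\|\le\kappa\sqrt n\|x_j-x_i\|$ for all $l$ between $i$ and $j$. Therefore
\[
|a(x_j)-a(x_i)-\langle r_i,x_j-x_i\rangle|\le\sum_{\min(i,j)<l\le\max(i,j)}\|r_l-r_i\|\,\|x_l-x_{l-1}\|\le n\kappa\|x_j-x_i\|^2.
\]
On $E_2:=\{x:d(x,E_1)\ge\sqrt B/\kappa\}$ put $a=0$ and $b=0$. As $|a|\le B$ and $\|b\|\le\sqrt B$ on $E_1$, Proposition \ref{whitney} applies to $E_1\cup E_2$ with $M=n\kappa$. We obtain $F$ with $\mu$-Lipschitz gradient, where $\mu:=C_nn\kappa\ge\kappa$. It vanishes on $E_2$. Elsewhere, Taylor's formula at a nearby $x_k$ gives $|F|\le C_0B$ with $C_0=1+1/\kappa+\mu/(2\kappa^2)$.

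\emph{Step 2: balls that avoid the sequence.} The function $\omega:=\|\nabla F\|/\mu$ is $1$-Lipschitz. Put $\varrho_z:=\omega(z)/16$ and $B_z:=z+\varrho_z\ball$. Call $z$ \emph{free} if $\omega(z)>0$ and $B_z\cap E_1=\emptyset$. Let $Z$ be a maximal set of free points with pairwise disjoint balls $B_z$. It is countable. We claim that
\begin{equation}\label{near}
d(x,Z)\le\omega(x)\quad\text{whenever }\omega(x)>0.
\end{equation}
Consider the two balls of radius $\omega(x)/8$ centred at $x\pm\frac{\omega(x)}4(1,-1,0,\dots,0)$. No point of one is comparable, coordinatewise, with a point of the other. Hence one of them misses $E_1$. Its centre $z$ satisfies $\|z-x\|\le\omega(x)/2$, so $\omega(x)/2\le\omega(z)\le3\omega(x)/2$ and $z$ is free. By maximality, $B_z$ meets $B_{z'}$ for some $z'\in Z$. Then $16\|z-z'\|\le2\omega(z)+\|z-z'\|$, so $\|z-z'\|\le\omega(x)/5$. This proves (\ref{near}).

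\emph{Step 3: a critical point in each ball.} For $z\in Z$ define
\[
\Pi_z(x):=z+(2t-t^2)(x-z),\qquad t:=\|x-z\|/\varrho_z,
\]
on $B_z$, and let $\Pi_z$ be the identity elsewhere. This map is $C^1$ and sends $B_z$ into itself. Its derivative is symmetric and $(C/\varrho_z)$-Lipschitz. On $B_z$ the eigenvalues of the derivative are $2t-t^2$ and $4t-3t^2$, and both lie in $[t,2]$. Also $15\mu\varrho_z\le\|\nabla F\|\le17\mu\varrho_z$ on $B_z$. Hence $F\circ\Pi_z-F$ is supported in $B_z$ and has $C\mu$-Lipschitz gradient, with $C$ absolute. Put
\[
f:=F+\sum_{z\in Z}(F\circ\Pi_z-F).
\]
The supports are disjoint, so the gradients of the partial sums are $(2C+1)\mu$-Lipschitz and converge pointwise. Thus $f$ is $C^1$ with the same Lipschitz constant, and we fix $\kappa$ so that this constant is at most $1$. Every value of $f$ is a value of $F$. Outside the balls $\nabla f=\nabla F$, so $\nabla f(x_k)=r_k$.

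The derivative of $\Pi_z$ vanishes at $z$, so $Z\subset S$. On $B_z$ we have $\|\nabla f(x)\|\ge15\mu\varrho_zt\ge\mu\,d(x,S)$. Outside the balls, either $\omega(x)=0$ and $x\in S$, or (\ref{near}) gives $\mu\,d(x,S)\le\|\nabla f(x)\|$. This proves that $S\ne\emptyset$ and the first inequality in (\ref{eb}). The second inequality and the convexity of $f+h$ hold because $\nabla f$ is $1$-Lipschitz. Finally, (\ref{fb}) follows from (\ref{res}).
\end{proof}

We call $f:\R^n\to\R$ \emph{regular} if it is bounded, has $1$-Lipschitz gradient and satisfies (\ref{eb}) with $S\ne\emptyset$. For such $f$, the mapping $(\nabla f)^{-1}$ is $R$-Lipschitz at zero, with any radius $\sigma$. The following lemma supplies sequences for Proposition \ref{real} in the plane.

\begin{lemma}\label{profile}
Let $h(u,v)=\frac12(u^2+v^2)+\ell(v)$ with $\ell$ convex and $C^2$. Let $P=(P_1,P_2):[0,\infty)\to[0,\infty)\times(0,\infty)$ be bounded and $\frac\kappa2$-Lipschitz. There is a sequence $x_k=(u_k,v_k)$ with $x_0=0$ such that $s_k:=u_k+v_k$ increases strictly to $\infty$ and $r_k=-P(s_k)$, that is,
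\begin{equation}\label{prof}
K(u_k-u_{k-1})=P_1(s_k),\qquad K(v_k-v_{k-1})+\ell'(v_k)-\ell'(v_{k-1})=P_2(s_k).
\end{equation}
Its coordinates are non-decreasing and it satisfies (\ref{c1}).
\end{lemma}
\begin{proof}
Given $x_{k-1}$, replace $s_k$ in (\ref{prof}) by a parameter $s\ge s_{k-1}$ and solve for $(u_k,v_k)$. The resulting sum $u_k+v_k$ is a bounded continuous function of $s$ and exceeds $s_{k-1}$. So it equals $s$ for some $s>s_{k-1}$, which defines $x_k$. The coordinates are non-decreasing because $P\ge0$. If $s_k$ had a finite limit $s$, then $x_k$ would converge and (\ref{prof}) would give $P_2(s)=0$. Finally, $\|r_{k+1}-r_k\|\le\frac\kappa2(s_{k+1}-s_k)\le\kappa\|x_{k+1}-x_k\|$.
\end{proof}

\section{Main result}

How much of the conclusion $d(x_k,S)\to0$ survives when the curvature of $h$ is unbounded? The answer depends on the condition
\begin{equation}\label{int}
\int_0^\infty\frac{dR}{\sqrt{L(R)}}=\infty.
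\end{equation}
We start with the positive part. It is a completeness argument, in the spirit of the weighted Ekeland principle \cite{Zhong}.

\begin{theorem}\label{pos}
Suppose that $h$ has curvature growth $L$ and that (\ref{int}) holds. Then every sequence (\ref{fb}) satisfies $\liminf_k\|r_k\|=0$. If $(\partial g-\nabla h)^{-1}$ is $R$-continuous at zero, then $\liminf_kd(x_k,S)=0$.
\end{theorem}
\begin{proof}
Put $L_k:=L(\|x_k\|+1)$. By (\ref{key}), $t\|r_k\|\le\delta_k+CL_kt^2$ for $0\le t\le1$. For large $k$ we may take $t=\sqrt{\delta_k/L_k}$, and we obtain
\begin{equation}\label{local}
\|r_k\|^2\le CL_k\delta_k.
\end{equation}
(If $\delta_k=0$, then $x_k=x_{k-1}$ and $r_k=0$.)

Let $W(R):=\int_0^RL(t+2)^{-1/2}dt$. It tends to $\infty$ by (\ref{int}). For large $k$ we have $\|x_k-x_{k-1}\|\le1$, so $W(\|x_k\|)-W(\|x_{k-1}\|)\le\|x_k-x_{k-1}\|/\sqrt{L_k}$. Hence
\begin{equation}\label{bdd}
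\sum_k\frac{\|x_k-x_{k-1}\|}{\sqrt{L_k}}<\infty\quad\Longrightarrow\quad(x_k)\text{ is bounded}.
\end{equation}
Suppose that $\liminf_k\|r_k\|>0$. Then (\ref{local}) gives $L_k^{-1/2}\le C\sqrt{\delta_k}$ for large $k$. By Lemma \ref{basic}, the terms of the series in (\ref{bdd}) are eventually at most $C\delta_k$. So $(x_k)$ and $(L_k)$ are bounded, and (\ref{local}) gives $r_k\to0$, a contradiction. The last assertion follows from (\ref{dist}).
\end{proof}

We now show that (\ref{int}) cannot be weakened, even for the single objective (\ref{helix}). Write $f_*=\sqrt{1+\|p\|^2}$, where $p(u,v,w):=(u-\cos w,v-\sin w)$ is $\sqrt2$-Lipschitz. The chain rule gives
\[
-Id\preceq\nabla^2f_*\preceq3\,Id,\qquad\|\nabla f_*\|\ge\|p\|/f_*.
\]
Thus the critical set is the helix $S=\{p=0\}$, on which $f_*$ takes its minimum value $1$. Since $d(x,S)\le\|p(x)\|$, we have $d(x,S)\le2\|\nabla f_*(x)\|$ whenever $\|\nabla f_*(x)\|\le\frac12$. So $(\nabla f_*)^{-1}$ is $R$-Lipschitz at zero.

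\begin{theorem}\label{main}
Suppose that (\ref{int}) fails. For every $\gamma>0$ there are convex $C^\infty$ functions $g,h:\R^3\to\R$ and a point $x_0$ such that $g-h=f_*$, the function $h$ has curvature growth $L$, and the sequence (\ref{fb}) satisfies
\[
d(x_k,S)\ge\tfrac16,\qquad\|\nabla f_*(x_k)\|\ge\tfrac15,\qquad f_*(x_k)-\min f_*\ge\tfrac1{40}\qquad\text{for all }k.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the sequence.} Since $L$ is non-decreasing and (\ref{int}) fails, the series $\sum_i2^iL(2^{i-3})^{-1/2}$ converges. For $j\ge0$ put $\tau_j:=\sum_{i\ge j}(3/2)^{i-j}L(2^{i-3})^{-1/2}$. Then
\begin{equation}\label{tau}
\tau_j^{-2}\le L(2^{j-3}),\qquad\tau_{j+1}\le\tfrac23\tau_j,\qquad\sum_j2^j\tau_j\le4\sum_i2^iL(2^{i-3})^{-1/2}<\infty.
\end{equation}
Let $A:=80K$, and choose $J\ge6$ with $A\sum_{j\ge J}2^j\tau_{j-1}\le\frac14$. Let $\varphi$ be the continuous function on $[2^J,\infty)$ that has slope $-A\tau_{j-1}$ on $[2^j,2^{j+1}]$ and tends to $\frac14$ at infinity. Then $\frac14\le\varphi\le\frac12$ and $|\varphi'|\le\frac17$. The curve
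\[
x(t):=\big(\cos\varphi(t)\cos t,\ \cos\varphi(t)\sin t,\ t-\varphi(t)\big)
\]
is $2$-Lipschitz.

For each $j\ge J$, divide $[2^j,2^{j+1}]$ into equal parts of length between $\tau_j/2$ and $\tau_j$. Let $2^J=t_0<t_1<\cdots$ be all the division points, and put
\[
x_k:=x(t_k),\qquad\varphi_k:=\varphi(t_k),\qquad I_j:=\{k:2^j<t_k\le2^{j+1}\}.
\]
Direct computation gives $p(x_k)=\sin\varphi_k\,(-\sin t_k,\cos t_k)$ and
\[
-\nabla f_*(x_k)=a_kn_k,\qquad n_k:=(\sin t_k,-\cos t_k,\cos\varphi_k),\qquad a_k:=\frac{\sin\varphi_k}{\sqrt{1+\sin^2\varphi_k}}\in\Big[\frac15,\frac12\Big].
\]
As $\|p(x_k)\|\ge\sin\frac14$ and $d(x_k,S)\ge\|p(x_k)\|/\sqrt2$, the three inequalities of the theorem hold. It remains to find the decomposition. Put
\[
q_k:=a_kn_k-K(x_k-x_{k-1}),\qquad k\ge1.
\]
For $k\in I_j$ we have $\|q_k\|\le\frac{\sqrt2}2+2K\tau_j\le1$.

\emph{Step 2: separation of past and future.} We claim that
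\begin{equation}\label{sep}
{\rm sign}(i-k)\,\langle q_k,x_i-x_k\rangle\ge\tau_j|t_i-t_k|\qquad(k\in I_j,\ i\ge0).
\end{equation}
With $s:=t_i-t_k$,
\[
\langle n_k,x_i-x_k\rangle=\cos\varphi_k\,\big[(s-\sin s)+(\varphi_k-\varphi_i)\big]-(\cos\varphi_i-\cos\varphi_k)\sin s.
\]
Both terms in the bracket have the sign of $s$. Moreover $\cos\varphi_k\ge\frac78$ and $|\cos\varphi_i-\cos\varphi_k|\le\frac12|\varphi_i-\varphi_k|$. Hence
\[
{\rm sign}(s)\,\langle n_k,x_i-x_k\rangle\ge\tfrac38\big(|s-\sin s|+|\varphi_i-\varphi_k|\big).
\]
If $|s|\le1$, then $t_i,t_k\le2^{j+2}$, and so $|\varphi_i-\varphi_k|\ge A\tau_j|s|$. If $|s|\ge1$, then $|s-\sin s|\ge|s|/7\ge A\tau_j|s|$. Since $|\langle x_k-x_{k-1},x_i-x_k\rangle|\le4\tau_j|s|$, the left side of (\ref{sep}) is in both cases at least $(\frac3{40}A-4K)\tau_j|s|=2K\tau_j|s|$. This proves the claim.

\emph{Step 3: one convex function for each block.} Fix $j\ge J$, write $I_j=\{\alpha+1,\dots,\beta\}$ and put $\mu_j:=\tau_j^2/4$. Apply Lemma \ref{ridge}, with indices shifted by $\alpha$, to
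\[
\lambda_k(x):=\langle q_k,x-x_k\rangle+\mu_j,\qquad k\in I_j.
\]
Let $h_j$ be the resulting function. Its gradient is $4\tau_j^{-2}$-Lipschitz.

Given $i\ge0$, let $i^*$ be the integer in $[\alpha,\beta]$ nearest to $i$. For $k\in I_j$ we have $\tau_j|t_i-t_k|\ge2\mu_j|i^*-k|$, and $k\le i$ exactly when $k\le i^*$. So (\ref{sep}) gives (\ref{margin}) at the point $x_i$ with the index $i^*$. Therefore
\begin{equation}\label{grad}
\nabla h_j(x_i)=\sum_{k\in I_j,\ k\le i}q_k\qquad(i\ge0).
\end{equation}
Now let $\|x\|\le2^{j-3}$ and $k\in I_j$. We have $\langle n_k,x_k\rangle=(t_k-\varphi_k)\cos\varphi_k$ and $\|x_k\|\le2^{j+2}$. Thus
\[
\lambda_k(x)\le2^{j-3}-\tfrac7{40}\big(2^j-\tfrac12\big)+8K2^j\tau_j+\mu_j\le1-\tfrac1{20}2^j\le-1.
\]
Since $2\mu_j(\beta-\alpha)\le2^j\tau_j\le1$, condition (\ref{margin}) holds at $x$ with the index $\alpha$. Hence $\nabla h_j=0$ on $2^{j-3}\ball$. After subtracting a constant, $h_j=0$ on this ball.

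\emph{Step 4: the decomposition.} Put
\[
h:=\tfrac12\|\cdot\|^2+\sum_{j\ge J}h_j,\qquad g:=f_*+h.
\]
The sum is locally finite, so $h$ is convex and $C^\infty$. The same is true of $g$, because $\nabla^2f_*\succeq-Id$. On $R\ball$ only the terms with $2^{j-3}<R$ contribute. By (\ref{tau}), the Lipschitz constant of $\nabla h$ on $R\ball$ is at most $1+4L(R)\sum_{i\ge0}(4/9)^i\le9L(R)$. Finally, (\ref{grad}) gives
\[
\nabla\phi(x_k)-\nabla\phi(x_{k-1})=K(x_k-x_{k-1})+q_k=-\nabla f_*(x_k).
\]
This is (\ref{res}), so $(x_k)$ is the sequence (\ref{fb}).
\end{proof}

Next we show that the $\liminf$ in Theorem \ref{pos} cannot be replaced by a limit, however slowly $L$ tends to infinity.

\begin{theorem}\label{limsup}
Let $h(u,v)=\frac12(u^2+v^2)+\ell(v)$, where $\ell$ is convex and $C^2$, and $\ell''(v)\to\infty$ as $v\to+\infty$. For every $\gamma>0$ there is a regular $f:\R^2\to\R$ such that the sequence (\ref{fb}) with $g=f+h$ and $x_0=0$ satisfies $\limsup_kd(x_k,S)\ge\frac12$.
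\end{theorem}
\begin{proof}
Put $\theta:=\kappa/8$, $M:=2/\theta+2$ and $\varepsilon(s):=\theta e^{-s}$. Let $b_0=0$, and for $j\ge1$ choose $b_j\ge b_{j-1}+M$ so large that $\ell''\ge4^j$ on $[b_j-(j+1)M,\infty)$. The functions $T_j(s):=(1-\theta|s-b_j|)_+$ have disjoint supports. Apply Lemma \ref{profile} to
\[
P_1:=\sum_{j\ge1}2^{-j}T_j,\qquad P_2:=\varepsilon+\sum_{j\ge1}T_j.
\]
By (\ref{prof}), $s_k-s_{k-1}\le P_1(s_k)+P_2(s_k)\le2$. So for each $j\ge1$ some $s_k$ lies within distance $1$ of $b_j$, and then $\|r_k\|\ge1-\theta\ge\frac12$. By Proposition \ref{real}, it remains to check that the series in (\ref{c2}) converges.

Let $N_j:=\{k:T_j(s_k)>0\}$. Then $\sum_{k\in N_j}(s_k-s_{k-1})\le M$. The coordinate $u$ changes only at indices in these sets. For $k\in N_j$ we therefore have $u_{k-1}\le jM$, and so $v_{k-1}\ge b_j-(j+1)M$. If in addition $T_j(s_k)>\varepsilon(s_k)$, then (\ref{prof}) gives
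\[
v_k-v_{k-1}\le2\cdot4^{-j}T_j(s_k)=2K2^{-j}(u_k-u_{k-1}).
\]
Otherwise $P_2(s_k)\le2\varepsilon(s_k)$. In both cases,
\[
|\langle r_k,x_k-x_{k-1}\rangle|\le\big(2\varepsilon(s_k)+5K2^{-j}\big)(s_k-s_{k-1})\qquad(k\in N_j).
\]
For $k$ outside all the $N_j$, the left side equals $\varepsilon(s_k)(s_k-s_{k-1})$. The series is thus at most $2\int_0^\infty\varepsilon+5KM<\infty$.
\end{proof}

\begin{corollary}\label{tri}
Fix $\gamma>0$ and $L$. Consider all problems in which $f$ is bounded below, $(\partial g-\nabla h)^{-1}$ is $R$-continuous at zero and $h$ has curvature growth $L$.

i) $\lim_kd(x_k,S)=0$ holds for all these problems and all $x_0$ if and only if $L$ is bounded.

ii) $\liminf_kd(x_k,S)=0$ holds for all these problems and all $x_0$ if and only if (\ref{int}) holds.
\end{corollary}
\begin{proof}
If $L$ is bounded, then $\nabla h$ is Lipschitz and \cite[Theorem 3]{Le} applies. If $L$ is unbounded, use Theorem \ref{limsup} with $\ell''(v)=\int_{v-1}^vL(t_+)\,dt\le L(|v|)$. Part ii) follows from Theorems \ref{pos} and \ref{main}.
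\end{proof}

\begin{remark}
i) For $L(R)=(1+R)^2\log^a(e+R)$ with $a\ge0$, condition (\ref{int}) holds exactly when $a\le2$.

ii) Since (\ref{fb}) is an instance of DCA, Theorems \ref{main} and \ref{limsup} are also counterexamples for the classical DCA with two strongly convex components.
\end{remark}

\section{Application}

\subsection{Polynomial components}

A polynomial of degree at most $m$ on $H$ is a sum $\sum_{i\le m}B_i(x,\dots,x)$ with bounded $i$-linear forms $B_i$. For $m\ge2$ it has curvature growth $(1+R)^{m-2}$, so Theorem \ref{pos} covers $m\le4$ only. Convexity gives an additional estimate that covers every degree. Below, $C_m\ge1$ denotes constants depending only on $m$.

\begin{lemma}\label{poly}
Let $\psi\ge0$ be a convex polynomial of degree at most $m$ with $\psi(0)=0$. For all $x,z\in H$ and $|t|\le1$,
\[
\psi(x+tz)-\psi(x)-t\langle\nabla\psi(x),z\rangle\le C_mt^2\big(\psi(x)+\psi(z)\big).
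\]
\end{lemma}
\begin{proof}
The coefficients of a univariate polynomial of degree at most $m$ are bounded by $C_m$ times its uniform norm on $[0,1]$. Since $0\le\psi(sx)\le\psi(x)$ for $s\in[0,1]$, this gives $\psi(2x)\le C_m\psi(x)$. Hence, for $s\in[0,1]$,
\[
0\le\psi(x+sz)\le\tfrac12\psi(2x)+\tfrac12\psi(2sz)\le C_m\big(\psi(x)+\psi(z)\big).
\]
Now apply the coefficient bound to $s\mapsto\psi(x+sz)$.
\end{proof}

\begin{theorem}\label{rate}
Let $h$ be a convex polynomial of degree at most $m$, where $m\ge2$. Let $(x_k)$ satisfy (\ref{fb}) and put $\Delta:=f(x_0)-\inf f$. Choose $a,b>0$ with $D(x_0+z,x_0)\le a\|z\|^2+b\|z\|^m$ for all $z$. Then, for every $k\ge1$,
\begin{equation}\label{best}
\min_{1\le j\le k}\|r_j\|\le C_m\Big[\Big(\frac{a\Delta}k\Big)^{1/2}+\Big(\frac{b\Delta^{m-1}}k\Big)^{1/m}\Big],\qquad\|r_k\|^2\le Ck^{1-2/m}\delta_k.
\end{equation}
Suppose also that $(\partial g-\nabla h)^{-1}$ is $R$-continuous at zero. Then $\min_{j\le k}d(x_j,S)\le\rho(Ck^{-1/m})$ for large $k$. For each $\eta>0$, only $O(k^{1-2/m})$ indices $j\le k$ satisfy $d(x_j,S)\ge\eta$. In particular, $\liminf_kd(x_k,S)=0$.
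\end{theorem}
\begin{proof}
We may assume that $\Delta>0$. The polynomial $\psi(z):=D(x_0+z,x_0)$ has no constant or linear term, so $a$ and $b$ exist. It satisfies the assumptions of Lemma \ref{poly}. Fix $k$ and put
\[
M:=\max\Big\{k\Delta,\ \max_{i\le k}\psi(x_i-x_0)\Big\}.
\]
Let $1\le j\le k$ and $\psi(z)\le M$. By (\ref{key}) and Lemma \ref{poly}, $t\langle r_j,z\rangle\le\delta_j+C_mMt^2$ for $|t|\le1$. Taking $t=\pm\sqrt{\delta_j/M}$, and recalling that $r_j=0$ if $\delta_j=0$, we get
\begin{equation}\label{dual}
|\langle r_j,z\rangle|\le C_m\sqrt{M\delta_j}.
\end{equation}
We first use (\ref{dual}) with $z=x_i-x_0$, where $i\le k$. By convexity and the Cauchy--Schwarz inequality,
\[
\psi(x_i-x_0)\le\langle\nabla\phi(x_i)-\nabla\phi(x_0),x_i-x_0\rangle=-\sum_{j\le i}\langle r_j,x_i-x_0\rangle\le C_m\sqrt{Mk\Delta}.
\]
It follows that $M\le C_mk\Delta$.

Next let $\varrho_k:=\min\{(k\Delta/(2a))^{1/2},(k\Delta/(2b))^{1/m}\}$. Every $z\in\varrho_k\ball$ satisfies $\psi(z)\le M$, so (\ref{dual}) gives
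\[
\|r_j\|\le C_m\sqrt{k\Delta\,\delta_j}\,/\varrho_k\qquad(1\le j\le k).
\]
Choosing $j$ with $\delta_j\le\Delta/k$ gives the first estimate in (\ref{best}). Choosing $j=k$ gives the second, since $\varrho_k\ge ck^{1/m}$. The second estimate implies $\sum_{j\le k}\|r_j\|^2\le Ck^{1-2/m}$. The remaining assertions now follow from (\ref{dist}).
\end{proof}

The order $k^{-1/m}$ cannot be improved, even under $R$-Lipschitz continuity.

\begin{theorem}\label{lower}
Let $m\ge2$ be even, $\gamma>0$ and $h(u,v)=\frac12(u^2+v^2)+\frac1mv^m$. For a regular $f:\R^2\to\R$, let $(x_k)$ be the sequence (\ref{fb}) with $g=f+h$ and $x_0=0$. There are absolute constants $c,C>0$ such that the following hold.

i) For each $N\ge1$, some regular $f$ with $|f|\le C$ gives $d(x_k,S)\ge\|r_k\|\ge cN^{-1/m}$ for $1\le k\le N$.

ii) Some regular $f$ gives $d(x_k,S)\ge\|r_k\|\ge ck^{-1/m}/\log^2(k+e)$ for all $k\ge1$.

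iii) If $m\ge4$, some regular $f$ gives $\limsup_kd(x_k,S)\ge\frac12$.
\end{theorem}
\begin{proof}
Let $\varepsilon:[0,\infty)\to(0,1]$ be non-increasing and $\frac\kappa2$-Lipschitz, with $\int_0^\infty\varepsilon\le\frac12$. Apply Lemma \ref{profile} to $P=(0,\varepsilon)$. Then $u_k=0$, and $B\le1+\int_0^\infty\varepsilon\le2$ in (\ref{c2}). Since $s\varepsilon(s)\le\frac12$ for all $s$, equation (\ref{prof}) gives
\[
v_k^m-v_{k-1}^m\le\tfrac m{m-1}\,v_k\big(v_k^{m-1}-v_{k-1}^{m-1}\big)\le2v_k\varepsilon(v_k)\le1.
\]
Thus $v_k\le k^{1/m}$. Proposition \ref{real} yields a regular $f$ with $|f|\le2C_0$ and
\[
d(x_k,S)\ge\|r_k\|=\varepsilon(v_k)\ge\varepsilon(k^{1/m}).
\]
For i), take $\varepsilon(s)=\frac\kappa2N^{-1/m}\exp(-sN^{-1/m})$. For ii), take $\varepsilon(s)=\frac\kappa2(s+e)^{-1}\log^{-2}(s+e)$. Part iii) is a case of Theorem \ref{limsup}.
\end{proof}

\begin{example}
The conclusion $\liminf_kd(x_k,S)=0$ does not extend to semialgebraic $C^1$ functions $h$. For $x=(u,v,w)$ put
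\[
\pi_t(x):=w-3tv+3t^2u-t^3,\qquad h(x):=\frac12\|x\|^2+\int_0^\infty t^4\,\pi_t(x)_+\,dt.
\]
The integrand is convex in $x$ and vanishes for large $t$, locally uniformly in $x$. The cubic $t\mapsto\pi_t(x)$ has at most three roots. Hence $h$ is convex, and it is $C^1$ by dominated convergence. It is semialgebraic, because the integral is a signed sum of the values of a polynomial primitive at $0$ and at the positive roots.

On the twisted cubic $\xi(s):=(s,s^2,s^3)$ we have $\pi_t(\xi(s))=(s-t)^3$. So, for $s>0$,
\[
\nabla\phi(\xi(s))=K\xi(s)+\int_0^st^4\nabla\pi_t\,dt=K\xi(s)+\big(\tfrac37s^7,-\tfrac12s^6,\tfrac15s^5\big).
\]
Take $t_k:=(k+N)^{1/7}$ and $x_k:=\xi(t_k)$. Then $r_k\to(-\frac37,0,0)$ and $\|r_{k+1}-r_k\|=O((k+N)^{-8/7})$, while $\|x_{k+1}-x_k\|$ is of exact order $(k+N)^{-4/7}$. Thus (\ref{c1}) holds for large $N$. Moreover,
\[
|\langle r_k,x_k-x_{k-1}\rangle|=K\|x_k-x_{k-1}\|^2+\int_{t_{k-1}}^{t_k}t^4\big[(t_k-t)^3+(t-t_{k-1})^3\big]dt=O(k^{-8/7}),
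\]
so (\ref{c2}) holds. Proposition \ref{real} gives a regular $f$ with $\liminf_kd(x_k,S)\ge\frac37$. We do not claim that this $f$ is semialgebraic.
\end{example}

\subsection{Polyak--\L ojasiewicz objectives}

Suppose that for some $\beta>0$,
\begin{equation}\label{pl}
f(x)-\inf f\le\beta\|r\|^2\quad\text{whenever }f(x)\le f(x_0)\text{ and }r\in\partial g(x)-\nabla h(x).
\end{equation}
The function $f_*$ satisfies (\ref{pl}) for every $x_0$, because $f_*-1\le\frac12\|p\|^2\le\frac12f_*^2\|\nabla f_*\|^2$. For such objectives, condition (\ref{int}) separates linear convergence from possible failure to minimize.

\begin{corollary}\label{lin}
i) Assume (\ref{pl}). If $h$ is a convex polynomial, or has curvature growth $L$ satisfying (\ref{int}), then the sequence (\ref{fb}) converges linearly to a minimizer of $f$.

ii) If (\ref{int}) fails, there is a problem satisfying (\ref{pl}), with $h$ of curvature growth $L$, for which $\lim_kf(x_k)>\min f$.
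\end{corollary}
\begin{proof}
Part ii) is Theorem \ref{main}. For i), put $e_k:=f(x_k)-\inf f$. If some $e_k$ vanishes, the sequence is constant from then on, so assume that all $e_k>0$. By (\ref{res}) and (\ref{pl}),
\begin{equation}\label{ek}
e_{k-1}\le\beta\|r_k\|^2+\delta_k.
\end{equation}
We first show that $(x_k)$ is bounded. Under (\ref{int}), the estimates (\ref{local}) and (\ref{ek}) give $e_{k-1}\le CL_k\delta_k$ for large $k$. Hence
\[
\frac{\|x_k-x_{k-1}\|}{\sqrt{L_k}}\le\frac{C\delta_k}{\sqrt{e_{k-1}}}\le2C\big(\sqrt{e_{k-1}}-\sqrt{e_k}\big),
\]
and (\ref{bdd}) applies. If $h$ is a polynomial, (\ref{best}) and (\ref{ek}) give $e_k\le(1-ck^{2/m-1})e_{k-1}$. So $e_k\le C\exp(-ck^{2/m})$, and the steps $\|x_k-x_{k-1}\|\le\sqrt{2\gamma e_{k-1}}$ are summable.

In both cases $\nabla h$ is Lipschitz on balls, so (\ref{local}) now holds with bounded $L_k$. With (\ref{ek}), this gives $e_k\le(1-c)e_{k-1}$ for large $k$. The steps are therefore bounded by a convergent geometric sequence, and $(x_k)$ converges linearly. The limit is a minimizer because $f$ is lower semicontinuous.
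\end{proof}

\section{Conclusion}

On the scale of curvature growth, Theorem 3 of \cite{Le} is optimal: its conclusion fails for every unbounded $L$, even for regular objectives in the plane. Approach to the critical set along a subsequence survives exactly under condition (\ref{int}). It also survives for every convex polynomial $h$ of degree $m\ge2$, with the optimal worst-case residual rate $k^{-1/m}$. Our counterexamples do not provide a polynomial $g$, and we do not know whether $R$-continuity implies $d(x_k,S)\to0$ when both components are convex polynomials and $f$ is bounded below.

\end{document}
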